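# Nonlinear Queries Are Not All You Need: On the Necessity of the Key Map in Attention over Token-wise Caches

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear key map can be absorbed into the query. We determine what else a query can absorb when it is granted arbitrary computation, many heads and any depth. The task is one that a single head solves in one read: retrieve the highest-scoring of $n$ tokens, in the worst case, at an inverse-polynomial margin. The target key map is fixed and analytic, with Jacobian rank at least two. The simulator's keys and values depend only on their own token and position, and it must tolerate an error $\tau$ in each attention output.

We prove two classifications. First, over linear keys, one layer absorbs exactly the affine key maps, and unlimited depth absorbs exactly the linear-fractional ones. Second, over arbitrary nonlinear keys, the least sufficient head dimension is exactly the dimension of the affine hull of the target keys. In the positive cases $O(\log n)$ reads suffice. In every negative case the number of reads is $T=\Omega(n/(\tau^{-1}+\log n))$. If keys and $m$-dimensional values come from ReLU networks of constant depth and polynomial width, then also $Tm=\Omega(n/\log^6(n/\tau))$. Scanning the context matches the first bound up to logarithms, and the second at small inverse-polynomial $\tau$.

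## 1 Introduction

An attention logit pairs a query with a key, and the identity $q\cdot Ay=(A^\top q)\cdot y$ moves any linear map from one to the other. Karbevski & Mijoski (2026) use a change of basis of this kind to eliminate $W_Q$. They conclude that additional capacity must be nonlinear, and they place it in the query, which leaves the key-value cache untouched. Their Appendix G suggests that a nonlinearity in the key would again be absorbed. Their Appendix H proposes affine hull dimension as a measure of what nonlinearity adds, but gives only upper bounds on it.

Behind these proposals lies one question: **how much of the key's work can be done on the query side?** We allow the query side to be any adaptive algorithm, and count its attention reads. For worst-case retrieval from a token-wise cache, with inexact reads and a fixed analytic target key of rank at least two, there are two answers.

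**(i) Projective rigidity.** Over linear keys, a nonlinear query absorbs nothing in one layer beyond affine maps. Depth adds exactly one family, the linear-fractional maps. Every other key map forces a number of reads close to linear in the context length, at any constant tolerance.

**(ii) The affine hull is the exact head dimension.** If the target keys span an affine space of dimension $R$, one head of dimension $R$ suffices. Heads of dimension $R-1$ face the same near-linear bound. This holds even if each head has its own arbitrary key and value maps, so that the cache determines every token. The obstruction is therefore one of access rather than storage.

Section 2 states the results, including versions for high-precision reads. Section 3 gives matching constructions and consequences, and Section 4 discusses scope. The lower bounds are proved in Appendices A–D.

**Related work.** Graef (2024) and Karbevski & Mijoski (2026) eliminate projections by reparametrisation, and Karbevski (2026) evaluates nonlinear queries. Bhojanapalli et al. (2020) identify head dimension as a bottleneck, and Tokui et al. (2026) study it empirically for long-context retrieval. Sanford et al. (2023) prove one-layer lower bounds on the product of head count, dimension and precision.

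The closest work is Amsel et al. (2024). They separate low-rank from full-rank attention for nearest-neighbour retrieval, for one layer with linear key projections and a linear combination of heads. They show that depth circumvents the separation on two tokens, and conjecture that it does not on long contexts. We allow nonlinear keys, arbitrary processing of head outputs and unlimited query-side depth, and we separate consecutive dimensions. Our bounds are worst-case, whereas theirs hold for a fixed distribution. Haris & Onak (2025) and Haverbeck et al. (2026) study the limits of cache compression; we do not restrict the cache to be lossy.

The tolerance model follows statistical queries (Kearns, 1998). The proofs use cuttings (Chazelle & Friedman, 1990), a multiparty disjointness bound (Rao & Yehudayoff, 2015), and the protocol of Håstad & Goldmann (1991) for low-degree polynomials. Hiding points near a hyperplane is a familiar idea in range searching (Erickson, 2000).

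## 2 The Limits of Absorption

**Notation.** Tokens lie in a closed ball $U\subset\mathbb R^d$. The *target key map* $k$ is vector-valued and real-analytic on a larger open ball. Throughout, its Jacobian has rank at least two somewhere in $U$. Put
$$R=\dim\operatorname{aff}k(U).$$
A standard head of rank $d_k\ge2$ has $R=d_k$. The letters $c,C$ denote positive constants, which may change from line to line.

In *retrieval with margin $\gamma$*, the input is a query $q$ with $\|q\|\le1$ and a context $y_1,\dots,y_n\in U$. One score $q\cdot k(y_j)$ is promised to exceed all others by at least $\gamma$. The output is its position.

**Definition 2.1 (Reader).** A *reader* has $H\le n$ heads. At position $j$, head $h$ has arbitrary key and value maps
$$\varphi_{h,j}:U\to\mathbb R^r,\qquad v_{h,j}:U\to[0,1]^m .$$
A *read* $(h,u)$, with $u\in\mathbb R^r$, returns a vector within $\tau$ in sup norm of
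$$\frac{\sum_j e^{u\cdot\varphi_{h,j}(y_j)}\,v_{h,j}(y_j)}{\sum_j e^{u\cdot\varphi_{h,j}(y_j)}} .$$
The sums may also include finitely many context-independent entries (attention sinks). The reader makes at most $T$ reads. Each read, and the final output, is an arbitrary function of $q$ and the earlier answers. The output must be correct for all answers within tolerance. A reader has *one layer* if its reads depend on $q$ alone.

All maps may depend on $n$, and keys and queries have unlimited magnitude and precision. Positional encodings and grouped queries are thus included. So are query-side MLPs, normalisation and skip connections of any size.

Keys are *linear* if every $\varphi_{h,j}$ is affine. They are *$\Lambda$-tame* if every set $\{u\cdot\varphi_{h,j}>b\}$ meets every segment in at most $\Lambda$ intervals. The cache is *$\Lambda$-piecewise affine* if, for each $h,j$, every segment splits into at most $\Lambda$ intervals on which $(\varphi_{h,j},v_{h,j})$ is affine. This implies tameness. ReLU networks with $L$ hidden layers of width $w$ have $\Lambda\le(w+1)^L$, whatever their weights.

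**Definition 2.2 (Forced scan).** A class of readers with key dimension $r$ *must scan* for $k$ if there are $c,C>0$ with the following property. Let $n\ge2$, $\Lambda\ge1$, $0<\tau\le1/4$ and $p=\log(n/\tau)$. Then every reader in the class that solves retrieval with margin $(n\Lambda)^{-C}$ satisfies:

- **(a)** $T\ge cn/(\tau^{-1}+\log n)$, with no further assumption (take $\Lambda=1$);
- **(b)** $TH^2m^3\ge cn/p^{2r+4}$, if its keys are $\Lambda$-tame;
- **(c)** $Tm\ge cn/p^6$, if its cache is $\Lambda$-piecewise affine.

The margin does not depend on $\tau$. Bounds (b) and (c) therefore apply even when reads are far more accurate than the margin. In the next two theorems, the constants depend only on $k$, $U$ and $r$.

**Theorem 2.3 (Projective rigidity).** *Consider readers with linear keys.*

1. *If $k$ is affine, one read solves retrieval.*
2. *Suppose $k$ is not affine but is linear-fractional: $k(y)=(Ay+a_0)/\pi(y)$, with $\pi$ affine and positive on $U$. Then $O(\log(2+1/\gamma))$ adaptive reads suffice, but one-layer readers must scan.*
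3. *For every other $k$, readers of any depth must scan.*

*The lower bounds hold for every fixed $r$. The upper bounds use $r\le d+1$, one head, $m=O(\log n)$ and $\tau=1/4$.*

**Theorem 2.4 (Affine hull threshold).** *With key dimension $R$, one read solves retrieval, using $m=O(\log n)$ and $\tau=1/4$. Readers with key dimension $r<R$ must scan, at any depth.*

*Table 1. Coverage of the three bounds. Query-side computation is unrestricted in each.*

| Bound | Keys | Values | Informative regime |
|---|---|---|---|
| (a) | arbitrary | arbitrary, of any dimension | $\tau\gg1/n$ |
| (b) | tame | arbitrary | includes every $\tau=n^{-O(1)}$ |
| (c) | piecewise affine | piecewise affine | includes every $\tau=n^{-O(1)}$ |

*Remark 2.5.* In a network every head is read, so $H\le T$. At inverse-polynomial tolerance, (b) then gives $Tm\ge n^{1/3-o(1)}$, and (c) gives $Tm\ge n^{1-o(1)}$. Neither bound weakens with depth.

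**Why the threshold is sharp.** We place all tokens near a random level set of the target score. Level sets have $R$ degrees of freedom, so any $R$ of these tokens are independent up to polynomial factors. A head of dimension $r$ has only $O(\alpha^{-r})$ essentially different halfspaces at resolution $\alpha$. A union bound costs $\alpha^{-r}$ and gains $\alpha^{R}$, so it succeeds when $r<R$. No read can then align itself with the level set.

## 3 Constructions and Consequences

### 3.1 Upper Bounds

**One read.** Use coordinates on $\operatorname{aff}k(U)$ as keys, or $y$ itself if $k$ is affine. Use the binary digits of $j$ as values. With logits $\gamma^{-1}\log(8n)\,q\cdot k(y_j)$, up to a common constant, the winner has weight at least $7/8$. Rounding the answer gives its position. Our lower bounds therefore apply to approximating this single softmax head to constant error.

**Linear-fractional keys.** We use the standard linearisation of fractional programming (Dinkelbach, 1967). For each $t$, the function $\pi(y)(q\cdot k(y)-t)$ is affine in $y$. Any multiple of it is thus a logit for the key $(y,1)$. Give token $j$ the value $(1,\text{digits of }j)$, and add a sink with zero key and zero value.

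Let $t_*$ be the top score. For a large enough multiple, the first coordinate of the answer exceeds $1/2$ if $t_*\ge t+\gamma/8$, and is below $1/2$ if $t_*\le t-\gamma/8$. Bisection finds $t_1$ with $t_1-\gamma/8\le t_*\le t_1+\gamma/4$. At $t=t_1-\gamma/2$, the winner's score is at least $t+3\gamma/8$ and all others are at most $t-\gamma/4$. One more read returns the winner's position.

**Scanning.** Divide the positions into blocks of size at most $s\le n$. Give each block a head whose scalar key is the indicator of the block. Give each position in a block its own value coordinates.

- If $s\le1/(4\tau)$, these coordinates can carry binary digits of the token. This gives $T=O(1+\tau n)$, which matches (a) when $1/n\le\tau\le1/\log n$.
- If $\tau\le c\gamma/s$, they can carry the token itself, affinely rescaled. This gives $Tm=O(n)$, which matches (c) up to the factor $p^6$.

### 3.2 Consequences for Architecture

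**Head dimension.** For every fixed $d_k\ge2$, a standard head of rank $d_k$ solves a task for which heads of dimension $d_k-1$ must scan. Making all three projections nonlinear does not remove bound (a).

**Nonlinear keys.** Let $d\ge2$, and use the residual nonlinearity of Karbevski & Mijoski (2026) as the key of one head: $k(y)=\frac12(y+f_\theta(y))$. With regularised normalisation layers, $f_\theta$ is bounded and analytic on $\mathbb R^d$. Then $k$ is onto by Brouwer's theorem, so it has rank $d$ on a dense set by Sard's theorem and analyticity.

A linear-fractional map that is analytic on all of $\mathbb R^d$ is affine (see the end of the proof of Lemma C.2), and a bounded affine map is constant. Hence every nonconstant $f_\theta$ falls under Theorem 2.3(3). Such a key nonlinearity cannot be absorbed into the query.

**Normalisation.** Put $\mathrm N(y)=y/\sqrt{\|y\|^2+\varepsilon}$, with $\varepsilon>0$.

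**Corollary 3.1.** *Let $d\ge2$, $k=\mathrm N$ and $\Theta\in\mathrm{GL}(d)$. Consider readers whose keys are affine functions of $\mathrm N(\Theta y)$. If $\Theta$ is orthogonal, one read suffices. Otherwise they must scan for every fixed $r$, with constants depending also on $\Theta$.*

## 4 Discussion and Conclusion

**Symmetry interpretation.** Once the cache is fixed, the two factors of a logit play different roles. A query can be recomputed after every read. The keys determine in advance which sets of tokens any read can isolate. Over linear keys, adaptivity enlarges the absorbable maps from affine to projective, and no further.

**Scope.** The model covers cross-attention to independently encoded items. It also covers replacing one self-attention layer, viewed as a function of its input vectors, by any query-side procedure. It does not cover keys that depend on other tokens. Some restriction is necessary: if tokens see the query first, each can use its own score as a scalar key. In particular, we do not settle the conjecture of Amsel et al. (2024) for deep self-attention.

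The bounds are asymptotic in $n$ at fixed dimension, and the margin exponent is not optimised. The hard inputs depend on the reader, and errors within the tolerance are adversarial. For keys that are not tame, the range $\tau\ll1/n$ remains open. We make no claim about training or validation loss.

**Conclusion.** For robust worst-case retrieval from a token-wise cache, a nonlinear query can replace a projective change of the keys. Without a scan, it cannot turn linear keys into any other analytic key map of rank at least two, nor make up for one missing dimension of the affine hull.

## A From Arrays to Lower Bounds

Since $T\ge1$, we may assume that $n$ exceeds any fixed constant.

An *array* consists of a query $q$ and tokens $y_{j,\ell}$, for positions $1\le j\le n$ and *levels* $0\le\ell\le n$. Their scores increase by at least $\gamma$ at each step in the lexicographic order of $(\ell,j)$. Choosing one level per position therefore always gives a valid context. The pairs $(j,y_{j,\ell})$ with fixed $j$ form *stack* $j$.

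A *range* is a set
$$A=\{(j,y):u\cdot\varphi_{h,j}(y)>b\}.$$
It *splits* a stack if it contains some but not all of it. Let $N_\ell(A)$ count its array elements at level $\ell$. In this appendix, hypotheses on ranges are needed only for reads $(h,u)$ that the reader can issue on $q$.

### A.1 Arbitrary Values

**Lemma A.1.** *If every range satisfies $N_1(A)\le4N_0(A)+t$, then*
$$T\,(5\lceil1/\tau\rceil+t)\ge n-1 .$$
*The hypothesis holds, in particular, if every range splits at most $t$ stacks.*

*Proof.* Put $s=\lceil1/\tau\rceil$. We may assume $s\le n$. Run the reader on the level-0 context with exact answers. For each read, let $A$ be the range whose threshold is the $s$-th largest token logit in this context. Call $j$ *exposed* if its level-0 or level-1 token belongs to one of these ranges. Since $N_0(A)<s$, at most $T(5s+t)$ positions are exposed.

Suppose $j$ is not exposed. In each read, at least $s-1$ other tokens have logit at least as large as both tokens at $j$. Either token at $j$ thus receives weight at most $1/s$. Let $a$ be a coordinate of the attention average with position $j$ omitted. With either token inserted, that coordinate lies in $[a-a/s,\ a+(1-a)/s]$, an interval of length at most $\tau$.

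The same answers are therefore valid when $j$ is raised to level 1, and then the correct output is $j$. So at most one position is unexposed. □

### A.2 High-Precision Reads

We use the following theorem of Rao & Yehudayoff (2015). Suppose $\kappa$ players must decide whether $\kappa$ subsets of an $N$-element set have a common element. Player $i$ sees every subset except the $i$-th, and messages are public. Then every deterministic protocol uses $\Omega(N/4^\kappa)$ bits.

**Lemma A.2.** *Suppose every range splits at most $t$ stacks. Then*
$$T(m+t)D^2p^4\ge cn,$$
*where $D=Hmp^r$ and $c$ depends only on $r$. If each stack $j$ lies on a segment on which all $\varphi_{h,j}$ and $v_{h,j}$ are affine, the same holds with $D=p$.*

*Proof.* Put $\epsilon=\tau/(8n)$ and $P=\lceil\log(2n/\epsilon)\rceil=O(p)$.

*Step 1 (few stacks are special).* Fix a read, with logits $g_{j,\ell}$, and put $g_*=\max_j\min_\ell g_{j,\ell}$. Define
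$$F_j(\ell)=e^{g_{j,\ell}-g_*}\,\bigl(1,\ v_{h,j}(y_{j,\ell})\bigr).$$
Summing these vectors over a context, and adding the known sink terms, gives the denominator and numerator of the read. The denominator is at least 1 for every choice of levels.

Call a stack *special* for this read if one of the thresholds $g_*,g_*-1,\dots,g_*-P$ splits it. At most $(P+1)t$ stacks are special. In any other stack, all logits are at most $g_*$, because the smallest is. Moreover, either they are all at most $g_*-P$, or they lie in an interval of length 1.

*Step 2 (the other stacks have few features).* For each $j$ we construct $O(D)$ *features* $\{0,\dots,n\}\to[-1,1]$, independent of the read and including the constant 1. They will have this property: whenever $j$ is not special, each coordinate of $F_j$ is within $e^{-P}$ of a combination of features whose coefficients have $\ell_1$ norm at most $2e^r$.

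If all logits are at most $g_*-P$, the zero combination works. Otherwise put $g(\ell)=g_{j,\ell}-g_{j,0}$, so that $|g|\le1$. Replacing $e^g$ by its Taylor polynomial of degree $P$ costs at most $e/(P+1)!\le e^{-P}$.

For each head, $g$ lies in a fixed space of dimension at most $r$. Choose an Auerbach basis of this space: its elements have sup norm 1, and the coordinates of $g$ are bounded by $\|g\|_\infty$. As features take the monomials of degree at most $P$ in this basis, multiplied by 1 or by a value coordinate. Over all heads there are at most $H(m+1)(P+1)^r$ of them. The Taylor coefficients have $\ell_1$ norm at most $e^r$.

In the affine case, let $\zeta$ be an affine coordinate on the stack, zero at level 0 and with $\max|\zeta|=1$. The features $1,\zeta,\dots,\zeta^{P+1}$ then serve all heads, with coefficient norm at most $2e$.

Finally, round the features to multiples of $1/N$, where $N=\lceil4ne^r/\epsilon\rceil$. For non-special $j$, each coordinate of $F_j$ is now within $\epsilon/n$ of a combination of rounded features.

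*Step 3 (cancellation within a stack).* The vector of rounded feature sums over a subset of $\{1,\dots,n\}$ takes at most $(2nN+1)^{O(D)}$ values. This is less than $2^s$ for some integer $s=O(Dp)$ with $s\ge4$. If $s>n/2$ the lemma is trivial, so assume $s\le n/2$.

Among any $s$ positive levels, two distinct subsets have equal feature sums. Removing their intersection leaves disjoint sets $S,S'$. The constant feature forces $1\le|S|=|S'|\le s/2$. For every read for which $j$ is not special,
$$\Bigl\|\sum_{\ell\in S}F_j(\ell)-\sum_{\ell\in S'}F_j(\ell)\Bigr\|_\infty\le\epsilon. \tag{1}$$

Call $\max(S\cup S')$ a *top* for $j$. Every set of $s$ positive levels contains a top, so fewer than $s$ positive levels fail to be tops. By averaging, some $\ell_*$ is a top for a set $J$ of at least $n/2$ positions.

Put $\kappa=\lceil\log_2s\rceil$. For $j\in J$, take $S,S'$ with top $\ell_*\in S$, and label the cube $\{0,1\}^\kappa$ by levels as follows. Label the all-ones vertex by $\ell_*$. Place the rest of $S$ on distinct vertices of the same parity, and $S'$ on distinct vertices of the opposite parity. Label all remaining vertices by 0; there are equally many of each parity. Call this labelling $\lambda_j$.

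By (1), the degree-$\kappa$ coefficient of the multilinear expansion of $F_j\circ\lambda_j$ has norm at most $\epsilon$. Every other monomial omits a variable. So, for non-special $j\in J$,
$$\Bigl\|F_j(\lambda_j(b))-\sum_{i=1}^\kappa F_{j,i}(b)\Bigr\|_\infty\le\epsilon\qquad(b\in\{0,1\}^\kappa),$$
where $F_{j,i}$ does not depend on $b_i$ and $\|F_{j,i}\|_\infty\le3^\kappa$.

*Step 4 (the protocol).* Given $\kappa$ subsets of $J$, let $b_j\in\{0,1\}^\kappa$ record which of them contain $j$. Use level $\lambda_j(b_j)$ at $j\in J$, and level 0 elsewhere. The subsets intersect if and only if the winner lies in $J$ and has $b_j=(1,\dots,1)$.

The players simulate a read as follows. They announce $b_j$ for every special $j\in J$. Player $i$ then announces the sum of $F_{j,i}(b_j)$ over the other $j\in J$, to accuracy $n\epsilon/\kappa$. Since $\kappa=O(p)$, this takes $O(p^2(m+t))$ bits in total.

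Everyone now knows the numerator and denominator to within $2n\epsilon$. The true denominator is at least 1, and the true quotient lies in $[0,1]^m$. The computed quotient thus has error at most $4n\epsilon/(1-2n\epsilon)\le\tau$, and is a valid answer.

After $T$ reads the players know the winner, and $\kappa$ more bits decide disjointness. Hence
$$Tp^2(m+t)\ge cn/4^\kappa\ge cn/(Dp)^2 .\qquad\square$$

## B The Affine Hull Threshold

### B.1 Reduction to Polynomially Many Ranges

We use the weighted cutting lemma (Chazelle & Friedman, 1990; Matoušek, 1991). Take finitely many hyperplanes in $\mathbb R^r$, with nonnegative weights of total at most 1, and let $0<\alpha<1$. Then $\mathbb R^r$ can be subdivided into $O_r(\alpha^{-r})$ possibly unbounded simplices, so that the hyperplanes meeting the interior of any one simplex have total weight at most $\alpha$.

**Lemma B.1.** *Consider a random array. Suppose there are finitely supported probability measures $\mu_j$ such that*
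$$\Pr[\,y_{j_i,\ell_i}\in E_i\text{ for }0\le i\le r\,]\le n^{C_1}\prod_{i=0}^r\mu_{j_i}(E_i) \tag{2}$$
*for all distinct $j_0,\dots,j_r$, all levels and all sets $E_i$. Then there is a deterministic family $\mathcal B$ of at most $n^{C_2}$ ranges such that, with probability at least $3/4$, every range agrees with some member of $\mathcal B$ on all but $r$ stacks. The constant $C_2$ depends only on $C_1$ and $r$.*

*Proof.* Give $(j,y)$ weight $\mu_j(y)/n$. For each head and each $b\in\{-1,1\}$, apply the cutting lemma to the hyperplanes $\{u:u\cdot\varphi_{h,j}(y)=b\}$, omitting zero keys. For each simplex, let $B$ be the range given by one interior point. Let $E$ be the set of pairs whose hyperplanes meet the interior. This gives $O(n\alpha^{-r})$ pairs $(B,E)$.

Consider any range on the finite support. Without changing it there, we can increase its threshold slightly, rescale the threshold to $\pm1$, and perturb $u$ into the interior of a simplex. The range then agrees with that simplex's $B$ outside $E$.

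Each slice of $E$ has $\mu_j$-measure at most $n\alpha$. By (2), the probability that some $E$ meets $r+1$ stacks is at most
$$O(n\alpha^{-r})\,(n(n+1))^{r+1}\,n^{C_1}(n\alpha)^{r+1}\le n^{C}\alpha .$$
Take $\alpha=n^{-C}/4$. □

### B.2 A Level Set with $R$ Degrees of Freedom

Let $\mathcal V$ be the span of 1 and the coordinates of $k$, so that $\dim\mathcal V=R+1$. A *patch* of $f\in\mathcal V$ is an open piece of $\{f=0\}\cap\operatorname{int}U$ that is analytically diffeomorphic to $\mathbb R^{d-1}$ and on which $df\ne0$.

**Lemma B.2.** *If analytic functions $e_1,\dots,e_N$ are linearly independent on a patch, the patch contains an analytic arc $\xi:I\to U$ such that*
$$\bigl|\det\bigl(e_i(\xi(a_l))\bigr)_{i,l}\bigr|\ge c\prod_{l<l'}|a_l-a_{l'}|\qquad(a_1,\dots,a_N\in I). \tag{3}$$
*If $e_1=1$ and $N\ge2$, we can also arrange that $e_2(\xi(a))=a$.*

*Proof.* Choose $N$ points with invertible evaluation matrix. Join them by an analytic curve, using polynomial interpolation in $\mathbb R^{d-1}$. The functions are independent along this curve, so their Wronskian is not identically zero. If $e_1=1$, neither is the derivative of $e_2$. Restrict to a short interval where these do not vanish, and reparametrise by $e_2$ if required.

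By divided differences, the determinant divided by the Vandermonde product extends continuously to the diagonal. There it is a nonzero multiple of the Wronskian. Shrinking the interval gives (3). □

By the rank hypothesis, there are $e_2,f_*\in\mathcal V$ with independent differentials at an interior zero of $f_*$. Choose analytic coordinates $(w,z)$ on a small box around that point, with $w_1=e_2$ and $z=f_*$. For $f$ in a small ball $O\subset\mathcal V$ about $f_*$, we have $\partial_zf>0$ on the box. The zero set $\Sigma_f$ is then a graph over the $w$-box, hence a patch.

The next lemma is a local analytic form of the classical nondegeneracy of a general hyperplane section.

**Lemma B.3.** *For some $f_0\in O$, the only elements of $\mathcal V$ vanishing on $\Sigma_{f_0}$ are the multiples of $f_0$.*

*Proof.* Suppose not. Choose $f$ at which restriction of $\mathcal V$ to $\Sigma_f$ has maximal rank. That rank is witnessed by evaluation above finitely many points $w$, and the same points witness it for nearby $f$. The kernels therefore form an analytic bundle near $f$, of rank at least two. After shrinking $O$, we obtain an analytic map $f\mapsto g_f\in\mathcal V\setminus\mathbb Rf$ with $g_f=0$ on $\Sigma_f$.

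Dividing in the joint variables $(f,y)$, write
$$g_f(y)=\lambda(f,y)\,f(y)^\nu ,$$
where $\nu\ge1$ and $\lambda$ is analytic and not identically zero on $\{(f,y):f(y)=0\}$. Derivatives of $g_f$ with respect to $f$ belong to $\mathcal V$. Differentiating in directions $v_1,\dots,v_\nu\in\mathcal V$ and restricting to $\Sigma_f$ gives
$$\lambda(f,\cdot)\,v_1\cdots v_\nu\in\mathcal V|_{\Sigma_f}. \tag{4}$$

A continuous function that multiplies $\mathcal V|_{\Sigma_f}$ into itself is constant. Indeed, its powers lie in a finite-dimensional space, so it satisfies a polynomial equation, and $\Sigma_f$ is connected. Taking $v_2=\dots=v_\nu=1$ in (4) shows that $\lambda(f,\cdot)$ equals a constant $\lambda_0(f)$ on $\Sigma_f$. This constant is analytic in $f$.

If $\nu=1$, replace $g_f$ by $g_f-\lambda_0(f)f$, which raises $\nu$. We may thus assume $\nu\ge2$. Choose $f$ with $\lambda_0(f)\ne0$. By (4), $\mathcal V|_{\Sigma_f}$ is closed under multiplication, so all its elements are constant. But $e_2=w_1$ is not constant on $\Sigma_f$. □

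### B.3 Proof of Theorem 2.4

Pad the keys with zeros so that $r=R-1$; this does not change the ranges.

*Step 1 (the random array).* Complete $f_0$, $e_1=1$ and $e_2$ to a basis $f_0,e_1,\dots,e_R$ of $\mathcal V$. By Lemma B.3, the $e_i$ are independent on $\Sigma_{f_0}$. Lemma B.2 gives an arc $\xi$ on a compact interval $I$.

After shrinking $I$, extend $\xi$ to an analytic map $y(a,z)$ on a neighbourhood of $I\times[-z_0,z_0]$, with $y(a,0)=\xi(a)$ and $\partial_z(f_0\circ y)>0$. We use two different extensions.

- For (b) and (c), take straight fibres $y(a,z)=\xi(a)+zv$, with $v$ a fixed transversal vector.
- For (a), move along the $z$-coordinate of the box, so that $e_2(y(a,z))=a$.

For small $x\in\mathbb R^R$, put $f_x=f_0+\sum_ix_ie_i$, and let $z(a,x)$ solve $f_x(y(a,z))=0$. Choose intervals $I_1,\dots,I_n\subset I$ whose lengths and mutual distances are at least $c/n$. Independently draw $a_j$ uniformly from $I_j$, and $x$ uniformly from $[-\rho,\rho]^R$. Set
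$$\sigma_{j,\ell}=(n\ell+j)\delta,\qquad z_{j,\ell}=z\bigl(a_j,\ x-(\sigma_{j,\ell},0,\dots,0)\bigr).$$
The parameters $\rho$ and $\delta\le\rho/(2n^2)$ are chosen below, in that order. By construction, $f_x(y(a_j,z_{j,\ell}))=\sigma_{j,\ell}$.

Obtain $y_{j,\ell}$ by rounding both arguments of $y$ to multiples of $c\delta$. For small $c$, this changes $f_x$ by at most $\delta/4$. Up to an additive constant, $f_x$ is a bounded positive multiple of $q\cdot k$ with $\|q\|\le1$. We therefore have an array with margin $c\delta$.

*Step 2 (verifying (2)).* Fix $R$ distinct positions and a level for each, and condition on the $a_j$. Implicit differentiation gives
$$\partial_{x_i}z(a,0)=-e_i(\xi(a))\big/\partial_z(f_0\circ y)(a,0).$$
By (3), the matrix $J_0$ of these derivatives at the $R$ chosen values of $a$ has least singular value at least $n^{-C}$.

On the cube, the Jacobian of $x\mapsto(z_{j_i,\ell_i})_i$ is $J_0+O(\rho)$. Choose $\rho=n^{-C'}$ so that the error is at most half that singular value. The map is then injective on the cube, and the image of $x$ has density at most $n^{O(1)}$.

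Let $\mu_j$ be the law of the token obtained by rounding a uniform point of $I_j\times[-z_0,z_0]$. Then (2) holds with $C_1$ independent of $\delta$. Lemma B.1 gives a family $\mathcal B$, whose size bound $n^{C_2}$ is also independent of $\delta$.

*Step 3 (tame keys).* Fix $B\in\mathcal B$, a position $j$ and the value of $a_j$. Along the straight fibre, membership in $B$ changes at no more than $2\Lambda$ points. The stack lies within $O(n^2\delta)$ of $z_{j,0}$, which has density at most $n^{O(1)}$. So $B$ splits the stack with probability at most $\Lambda n^{O(1)}\delta$. For a piecewise affine cache, the same estimate bounds the probability that the segment spanned by the stack contains a breakpoint of some head.

Take $\delta=(n\Lambda)^{-C}$ with $C$ large. With probability at least $3/4$, none of these events occurs for any $B$ or $j$. By Lemma B.1, there is then an array in which every range splits at most $R-1$ stacks. Lemma A.2 gives (b) and (c).

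*Step 4 (arbitrary keys).* Now $B$ may split every stack. We show instead that it contains nearly equal expected numbers of tokens at levels 0 and 1. This is an elementary form of the smoothing property of the Radon transform.

Fix $B$, $j$ and $x_3,\dots,x_R$, and write $L_a(x)=x_1+x_2a$. The function $f_x(y(a,z))-L_a(x)$ is independent of $x_1,x_2$ and strictly increasing in $z$. Hence there is a Borel function $\chi$, with values in $\{0,1\}$, such that the level-$\ell$ token over $a$ belongs to $B$ exactly when
$$\chi\bigl(a,\ \sigma_{j,\ell}-L_a(x)\bigr)=1 .$$
Extend $\chi$ by zero outside its domain. Let $\Delta(a,x)$ be this indicator at $\ell=1$ minus the indicator at $\ell=0$.

For $a\ne a'$, put
$$\Psi(x)=\Delta(a,x)\,\chi\bigl(a',\ \sigma_{j,1}-L_{a'}(x)\bigr),\qquad \omega=\frac{n\delta}{a'-a}\,(-a,1).$$
Then $L_a(\omega)=0$ and $L_{a'}(\omega)=n\delta=\sigma_{j,1}-\sigma_{j,0}$. Consequently
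$$\Delta(a,x)\Delta(a',x)=\Psi(x)-\Psi(x+\omega).$$
Since $|\Psi|\le1$, the mean of the right side over the square of $(x_1,x_2)$ is at most
$$C\min(1,\|\omega\|/\rho)\le C\sqrt{\frac{n\delta}{\rho\,|a-a'|}} .$$
Averaging over independent $a,a'\in I_j$ gives
$$\mathbb E_x\bigl(\mathbb E_a\Delta(a,x)\bigr)^2\le Cn\sqrt{\delta/\rho}.$$

Take $\delta=n^{-C}$ with $C$ large. By Markov's inequality and a union bound, with probability at least $3/4$ we have $|\mathbb E_a\Delta(a,x)|\le1/n$ for all $j$ and all $B\in\mathcal B$.

Condition on such an $x$. Each count $N_\ell(B)$ is a sum of independent indicators, and the means satisfy $M_1\le M_0+1$. The exponential moment bounds with parameters $\pm1$ give
$$\Pr[N_1(B)\ge2M_1+\lambda]\le e^{-\lambda},\qquad \Pr[N_0(B)\le M_0/2-\lambda]\le e^{-\lambda}.$$
Take $\lambda=\log(8|\mathcal B|)=O(\log n)$. With conditional probability at least $3/4$, every $B\in\mathcal B$ satisfies $N_1(B)\le4N_0(B)+5\lambda+2$.

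These two failure probabilities and that of Lemma B.1 sum to less than 1. So some array satisfies $N_1(A)\le4N_0(A)+O(\log n)$ for every range $A$. Lemma A.1 gives (a). □

## C Projective Rigidity

### C.1 Arrays on a Fixed Level Set

**Lemma C.1.** *Let $f=q\cdot k-t$ with $\|q\|\le1$. Suppose that for every integer $M\ge2$ there is a nonempty set $Y\subset\{f=0\}$ of at most $M^d$ base points with the following properties, where $c_0,C_0$ are constants.*

1. *From each base point starts a segment in $U$ of length $c_0$, along which $f$ increases at rate at least $c_0$.*
2. *For each range and each position, membership in the range is constant within distance $(nM)^{-C_0}$ of each base point, except for at most a fraction $C_0/M$ of them.*

*Then there is an array with query $q$ and margin $(n\Lambda)^{-C}$ in which every range splits at most $r$ stacks. For a $\Lambda$-piecewise affine cache, it also satisfies the affine hypothesis of Lemma A.2.*

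*Proof.* Draw an independent uniform base point for each position. On its segment, place $y_{j,\ell}$ where $f=\sigma_0+(n\ell+j)\delta$.

In the piecewise affine case, the segments carry at most $|Y|n^2\Lambda$ breakpoints in total. Choose $\sigma_0$ among the first $\lceil|Y|n^2\Lambda\rceil+1$ nonnegative multiples of $3n^2\delta$, so that no breakpoint has its $f$-value in $[\sigma_0,\sigma_0+2n^2\delta]$. Otherwise put $\sigma_0=0$.

Let $\mu_j$ be the law of a uniformly chosen token of stack $j$. Independence gives (2) with factor $(n+1)^{r+1}$. Thus $|\mathcal B|\le n^{C_2}$, independently of $M$ and $\delta$.

Take $M=\lceil4C_0n^{C_2+1}\rceil$. Then take $\delta=(n\Lambda)^{-C}$ so small that every stack lies within $(nM)^{-C_0}$ of its base point. With probability at least $3/4$, no member of $\mathcal B$ splits a stack. Lemma B.1 completes the proof. □

**A criterion.** Suppose all key coordinates lie in a fixed $N$-dimensional space $\mathcal W$ of analytic functions containing 1. Then Lemma C.1 applies under the following condition:

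> **(∗)** Some $f\in\mathcal V$ has a patch on which no nonzero element of $\mathcal W$ vanishes identically.

To see this, rescale $f$ and apply Lemma B.2 to a basis of $\mathcal W$. Take $M$ equally spaced points of the arc as base points. By (3), a nonzero $g\in\mathcal W$ has $|g|<cM^{-N^2}\|g\|$ at fewer than $N$ of them. Since $g$ is $C\|g\|$-Lipschitz, its sign is constant within distance $cM^{-N^2}$ of each of the others. Lemmas A.1 and A.2 now show that the readers must scan.

### C.2 Maps with Flat Level Sets

The next lemma is a differential version of the fundamental theorem of projective geometry. We include a proof.

**Lemma C.2.** *If every patch of every $f\in\mathcal V$ lies in a hyperplane, then $k$ is linear-fractional.*

*Proof.* Work on a small ball where two coordinates $k_1,k_2$ have independent differentials. Flatness says that $q\cdot D^2k(v,v)=0$ whenever $q\cdot Dk(v)=0$ and $q\cdot Dk\ne0$. The last condition excludes a subspace of codimension at least two, so it can be dropped by continuity. Thus $D^2k(v,v)$ is a multiple of $Dk(v)$, and
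$$Dk_1(v)\,D^2k_i(v,v)=Dk_i(v)\,D^2k_1(v,v)\qquad\text{for all }i,v.$$

Taking $i=2$ shows that the linear form $Dk_1$ divides the quadratic form $D^2k_1$. Hence $D^2k(v,v)=2\omega(v)Dk(v)$ for an analytic one-form $\omega$. For constant vectors $a,b$, write $\omega_a=\omega(a)$. Polarisation gives
$$\partial_a\partial_bk=\omega_a\,\partial_bk+\omega_b\,\partial_ak. \tag{5}$$

Put $S_{ab}=\partial_a\omega_b-\omega_a\omega_b$. Computing $\partial_b\partial_a\partial_ak=\partial_a\partial_a\partial_bk$ from (5) yields
$$(2S_{ba}-S_{ab})\,\partial_ak=S_{aa}\,\partial_bk .$$
For generic $a,b$ the two derivatives of $k$ are independent, so $2S_{ba}=S_{ab}$. Exchanging $a$ and $b$ gives $S=0$.

In particular $\omega$ is closed, so $\omega=-d\log\pi$ for a positive function $\pi$. The identity $S=0$ says that $\pi$ has zero Hessian, and (5) then says the same of $\pi k$. Both are affine, and the identity $\pi k=Ay+a_0$ extends to the whole domain of $k$ by analyticity.

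If $\pi$ vanished in that domain, $Ay+a_0$ would vanish on the hyperplane $\{\pi=0\}$. It would then be a constant vector times $\pi$, and $k$ would be constant. So $\pi$ is positive throughout. □

### C.3 Proof of Theorem 2.3

The upper bounds are in Section 3.1. For part 3, let $\mathcal W$ be the space of affine functions. By Lemma C.2, condition (∗) holds.

For the lower bound in part 2, note that $\nabla\pi\ne0$. Choose a unit vector $q$ with $A^\top q$ not a multiple of $\nabla\pi$. This is possible because otherwise $k$ would have rank at most one. The level set $\{q\cdot k=t\}$ is a hyperplane section of $U$ with normal $A^\top q-t\nabla\pi$. Restrict $t$ to a compact interval on which these hyperplanes meet the concentric ball of half the radius. On this interval the normal direction turns at a speed bounded below.

On query $q$, a one-layer reader issues a fixed list of reads, and we may assume $T\le n$. Treat each read as a separate head with scalar key $u\cdot\varphi_{h,j}$. These affine functions have at most $n^2$ nonzero gradients. Choose $t$ so that the normal makes an angle of at least $cn^{-2}$ with the line of each gradient.

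As base points take a grid, with $M$ points per side, in a cube of fixed size in this hyperplane. Each nonconstant $g=u\cdot\varphi_{h,j}-b$ has derivative of magnitude at least $cn^{-2}\|\nabla g\|$ along some grid axis. On each grid line in that direction, at most one point lies within $cn^{-2}/M$ of $\{g=0\}$. Lemma C.1 therefore applies to the scalar keys.

Their ranges include all those the reader uses on $q$. Lemmas A.1 and A.2, applied to the original reader, give (a)–(c). □

## D Normalisation and Change of Basis

*Proof of Corollary 3.1.* If $\Theta$ is orthogonal, then $\mathrm N(\Theta y)=\Theta\,\mathrm N(y)$, and one read suffices. Otherwise put $G=\Theta^\top\Theta\ne I$. Let $\mathcal W$ be spanned by 1 and the coordinates of $\mathrm N(\Theta y)$. We verify (∗).

For a nonempty open set of vectors $a$, the function $a\cdot\mathrm N(y)-1$ has a zero in $\operatorname{int}U$. Its derivative in the direction $y$ at such a zero is $\varepsilon/(\|y\|^2+\varepsilon)>0$. It therefore has a patch $\Sigma$, and the cone over $\Sigma$ has nonempty interior. On $\Sigma$,
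$$y^\top(aa^\top-I)\,y=\varepsilon .$$

Suppose (∗) fails. Then some nonzero function $u\cdot y/\sqrt{y^\top Gy+\varepsilon}-b$ vanishes on $\Sigma$. We have $b\ne0$, since otherwise $u\cdot y$ would vanish on an open cone. Scaling to $b=1$ gives $y^\top(uu^\top-G)y=\varepsilon$ on $\Sigma$. The two quadratic forms agree on an open cone, so
$$aa^\top+G-I=uu^\top .$$

Thus $aa^\top+G-I$ has rank at most one for an open set of $a$. Its $2\times2$ minors are polynomials in $a$, so the same holds for all $a$. At $a=0$ this gives $G-I=\pm ww^\top$ with $w\ne0$. Any $a$ independent of $w$ then gives rank two, a contradiction. □
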